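\documentclass[a4paper,12pt]{amsart}

\usepackage[margin=2.5cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[round,sort]{natbib}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newcommand{\defeq}{\mathrel{\mathop:}=}
\newcommand{\X}{\mathsf{X}}
\newcommand{\uarg}{\,\cdot\,}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\charfun}[1]{\mathbf{1}\{#1\}}
\newcommand{\tv}{\mathrm{tv}}
\newcommand{\eps}{\epsilon}
\newcommand{\Categ}{\mathrm{Categ}}
\newcommand{\CRes}{\textup{\textsc{CRes}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title[A short proof of linear coupling time]{A short proof of linear
  coupling time for the conditional backward sampling particle filter}
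\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The conditional backward sampling particle filter (CBPF) is a Markov
chain Monte Carlo method for smoothing in hidden Markov models. Lee,
Singh and Vihola proved that, under strong mixing, two index-coupled
CBPF chains meet after a number of iterations that is at most linear in
the time horizon, with a number of particles that does not depend on
the horizon. We give a short and elementary proof of their theorem. The
forward pass and the backward pass each give one linear recursive
inequality between expectations. Summing these inequalities shows that
the coupling contracts a weighted Hamming distance. The proof also
gives an explicit sufficient number of particles.
\end{abstract}

\maketitle

\section{Introduction}

The smoothing distribution of a hidden Markov model can be sampled by
iterating the conditional particle filter (CPF) of \citet{adh}. The
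known guarantees for the CPF ask for a number of particles $N$ that
grows at least linearly with the time horizon $T$ \citep{alv,ldm}.
\citet{whiteley} proposed to select the new trajectory by backward
sampling, which gives the conditional backward sampling particle filter
(CBPF). In practice, this variant often works well with a fixed $N$.

\citet{lsv} gave the first theoretical explanation of this behaviour.
They added backward sampling to the index coupling of
\citet{chopin-singh}, which \citet{jls} had used for unbiased
estimation, and called the result the coupled CBPF (CCBPF). Their main
theorem concerns the number of iterations $\tau$ until the two coupled
chains meet. Under strong mixing, for any $\alpha,\beta>1$, the tail of
$\tau$ at $n$ is at most $\alpha^T\beta^{-n}$ once $N$ exceeds a
threshold that does not depend on $T$. The same bound follows for the
distance of the CBPF from equilibrium. Their proof tracks the length of
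the initial segment on which the two trajectories agree. It compares
the forward pass with a binomial chain, and the backward pass with a
binary chain driven by the first, using multivariate stochastic orders.
It then analyses these chains as $N\to\infty$, and ends with a
comparison with a random walk and a Chernoff bound.

\citet{klsv} later improved the mixing time bound for the CBPF to the
optimal order $\log T$, for potentials that depend only on the current
state. They use a different coupling, which joins the two predictive
laws of the whole particle system maximally, and show by a more
technical analysis that it contracts the Hamming distance. Their
theorem does not bound the coupling time of the CCBPF, for which we
know of no proof other than the original one.

The contribution of this paper is a simpler proof of both results of
\citet{lsv} described above (Theorems~\ref{thm:cbpf}
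and~\ref{thm:ccbpf}), for the same algorithms and under the same
assumption. We do not recover the logarithmic bound. The proof, in
Section~\ref{sec:proof}, follows two sequences of numbers through a
single iteration: the expected fraction of particles that differ at
time $t$, and the probability that the outputs differ at time $t$. Each
satisfies a one-line recursion, and a weighted sum over $t$ gives a
contraction. No auxiliary process, stochastic ordering or limit in $N$
is needed, and so the constants are explicit.

Several ingredients come from earlier work. Lemma~\ref{lem:cres} is a
weaker, linear form of Lemma~13 of \citet{lsv}, which we prove again,
and the two cases that we distinguish in the backward pass are also
theirs. Bounding the coupling time by contracting an expected number of
unequal states is the plan of \citet[Theorem~5 and Corollary~6]{klsv},
and \citet{slm} used coordinatewise contraction for a blocked CPF.
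Weighting a Hamming distance, and taking a small power to slow down
exponential growth, are standard devices. What we add is the
observation that, with these devices, the two recursions of
Lemma~\ref{lem:recursions} are enough.

\section{Notation and preliminaries}

Let $\X$ be a measurable space with a measurable diagonal, so that
equality of two states is an event. Densities are taken with respect to
a fixed $\sigma$-finite measure on $\X$ and its products. We write
$1{:}T$ for $1,\ldots,T$, and $x\wedge y$ for $\min\{x,y\}$, and we set
$\|\mu-\nu\|_\tv\defeq\sup_{|f|\le1}|\mu(f)-\nu(f)|$. For a vector
$\omega=\omega^{(1:N)}$ of positive weights, $\Categ(\omega)$ is the
law on $\{1{:}N\}$ with probabilities proportional to $\omega^{(i)}$.

The model consists of an initial density $M_1$, transition densities
$M_2,\ldots,M_T$ and potential functions $G_1,\ldots,G_T$. The target
is the probability density
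\[
  \pi_T(x_{1:T})\propto M_1(x_1)G_1(x_1)
  \prod_{t=2}^T M_t(x_{t-1},x_t)G_t(x_{t-1},x_t)
\]
on $\X^T$.

\begin{assumption}[Strong mixing]\label{a:mixing}
The functions $G_1,\ldots,G_T$ and $M_2,\ldots,M_T$ have positive
infima $G_*(t)$, $M_*(t)$ and finite suprema $G^*(t)$, $M^*(t)$. The
constant $\eps\in(0,1]$ satisfies
\[
  \eps\le\frac{G_*(t)}{G^*(t)}\quad(1\le t\le T),
  \qquad
  \eps\le\frac{G_*(t)M_*(t+1)G_*(t+1)}{G^*(t)M^*(t+1)G^*(t+1)}
  \quad(1\le t<T).
\]
When $T\to\infty$, the same $\eps$ is assumed to serve for every $T$.
\end{assumption}

\begin{remark}
This is Assumption~2 of \citet{lsv}. For $T\ge2$, the first condition
on $\eps$ follows from the second. Their formula for $\eps$ is printed
with $M_*(t)/M^*(t)$, which is undefined for $t=1$. We read it with the
index $t+1$, as in the backward weights \eqref{eq:backward-weights} to
which it is applied.
\end{remark}

\section{Convergence of the conditional backward sampling particle filter}

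Algorithm~\ref{alg:cbpf} describes the CBPF with $N\ge2$ particles. It
takes a reference trajectory $s\in\X^T$ and returns a new trajectory
$Y_{1:T}$. Each draw is made conditionally on all earlier ones. For
$i\in\{1{:}N\}$, the forward and backward weights are
\begin{align}
  \omega_1^{(i)}&\defeq G_1(X_1^{(i)}),
  &\omega_t^{(i)}&\defeq G_t\big(X_{t-1}^{(I_t^{(i)})},X_t^{(i)}\big)
  &&(t>1),\label{eq:forward-weights}\\
  b_T^{(i)}&\defeq\omega_T^{(i)},
  &b_t^{(i)}&\defeq\omega_t^{(i)}M_{t+1}(X_t^{(i)},Y_{t+1})
  G_{t+1}(X_t^{(i)},Y_{t+1})
  &&(t<T).\label{eq:backward-weights}
\end{align}

\begin{algorithm}[ht]
\caption{CBPF$(s,N)$.}\label{alg:cbpf}
\begin{algorithmic}[1]
  \State $X_{1:T}^{(1)}\gets s$, and $I_t^{(1)}\gets1$ for $t=2{:}T$.
  \State $X_1^{(i)}\sim M_1$ for $i=2{:}N$.
  \For{$t=2{:}T$ and, for each $t$, $i=2{:}N$}
    \State $I_t^{(i)}\sim\Categ(\omega_{t-1})$, then
      $X_t^{(i)}\sim M_t\big(X_{t-1}^{(I_t^{(i)})},\uarg\big)$.
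  \EndFor
  \For{$t=T,\ldots,1$}
    \State $J_t\sim\Categ(b_t)$, then $Y_t\gets X_t^{(J_t)}$.
  \EndFor
  \State \textbf{output} $Y_{1:T}$
\end{algorithmic}
\end{algorithm}

Let $P_{T,N}$ be the Markov kernel of Algorithm~\ref{alg:cbpf}. The
only result that we quote is the validity of the algorithm:
$\pi_TP_{T,N}=\pi_T$ for every $N\ge2$
\citep{whiteley,lindsten-schon,chopin-singh}. We use it only to
identify the limit in the following theorem, which is Theorem~4 of
\citet{lsv}.

\begin{theorem}\label{thm:cbpf}
Let Assumption~\ref{a:mixing} hold and let $\alpha,\beta\in(1,\infty)$.
There is a finite $N_0=N_0(\eps,\alpha,\beta)$ such that, whenever
$N\ge N_0$,
\begin{equation}\label{eq:tv}
  \sup_{s\in\X^T}\|P_{T,N}^k(s,\uarg)-\pi_T\|_\tv\le\alpha^T\beta^{-k}
  \qquad\text{for all }k,T\ge1.
\end{equation}
If $\rho>\log\alpha/\log\beta$ and $k=\lceil\rho T\rceil$, the left-hand
side therefore tends to zero as $T\to\infty$. In particular, it does so
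for any given $\rho>0$ once $N\ge N_0(\eps,\rho)$.
\end{theorem}

\begin{proof}
Take $N_0$ and the coupled chains $(S_k,\tilde S_k)$ from
Theorem~\ref{thm:ccbpf} below, started at $(s,\tilde s)$. For
$|f|\le1$, part~\eqref{item:unequal} of that theorem gives
\[
  |P_{T,N}^kf(s)-P_{T,N}^kf(\tilde s)|
  \le2\P(S_k\ne\tilde S_k)\le\alpha^T\beta^{-k}.
\]
Integrating $\tilde s$ against the invariant law $\pi_T$ proves
\eqref{eq:tv}. For $k=\lceil\rho T\rceil$, the bound is at most
$(\alpha\beta^{-\rho})^T\to0$. For the last claim, take
$\alpha=2^{\rho/2}$ and $\beta=2$.
\end{proof}

\section{Coupled conditional backward sampling particle filter}

Let $\omega$ and $\tilde\omega$ be positive weight vectors, with
normalised versions $w$ and $\tilde w$. We write
$(I,\tilde I)\sim\CRes(\omega,\tilde\omega)$ for a draw from a maximal
coupling of $\Categ(\omega)$ and $\Categ(\tilde\omega)$, that is, a
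coupling with
\begin{equation}\label{eq:maximal}
  \P(I=\tilde I=i)=w^{(i)}\wedge\tilde w^{(i)},\qquad i\in\{1{:}N\}.
\end{equation}
\citet{lsv} couple the remaining mass independently, but this choice
plays no role below.

Algorithm~\ref{alg:ccbpf} is their CCBPF. The weights
$\tilde\omega_t$ and $\tilde b_t$ are given by
\eqref{eq:forward-weights} and \eqref{eq:backward-weights}, applied to
the variables with tildes. In line~\ref{line:different}, any coupling
may be used, for instance independent draws or common random numbers.
Each of the two systems, viewed alone, follows
Algorithm~\ref{alg:cbpf}. The outputs therefore have the laws
$P_{T,N}(s,\uarg)$ and $P_{T,N}(\tilde s,\uarg)$.

\begin{algorithm}[ht]
\caption{CCBPF$(s,\tilde s,N)$.}\label{alg:ccbpf}
\begin{algorithmic}[1]
  \State $(X_{1:T}^{(1)},\tilde X_{1:T}^{(1)})\gets(s,\tilde s)$, and
    $I_t^{(1)}\gets\tilde I_t^{(1)}\gets1$ for $t=2{:}T$.
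  \State $X_1^{(i)}=\tilde X_1^{(i)}\sim M_1$ for $i=2{:}N$.
    \label{line:initial}
  \For{$t=2{:}T$ and, for each $t$, $i=2{:}N$}
    \State $(I_t^{(i)},\tilde I_t^{(i)})\sim
      \CRes(\omega_{t-1},\tilde\omega_{t-1})$, then
      $(x,\tilde x)\gets\big(X_{t-1}^{(I_t^{(i)})},
      \tilde X_{t-1}^{(\tilde I_t^{(i)})}\big)$.
    \State If $x=\tilde x$, draw
      $X_t^{(i)}=\tilde X_t^{(i)}\sim M_t(x,\uarg)$.
      \label{line:same}
    \State If $x\ne\tilde x$, draw $(X_t^{(i)},\tilde X_t^{(i)})$ from a
      coupling of $M_t(x,\uarg)$ and $M_t(\tilde x,\uarg)$.
      \label{line:different}
  \EndFor
  \For{$t=T,\ldots,1$}
    \State $(J_t,\tilde J_t)\sim\CRes(b_t,\tilde b_t)$, then
      $(Y_t,\tilde Y_t)\gets
      \big(X_t^{(J_t)},\tilde X_t^{(\tilde J_t)}\big)$.
  \EndFor
  \State \textbf{output} $(Y_{1:T},\tilde Y_{1:T})$
\end{algorithmic}
\end{algorithm}

\subsection{Convergence of the CCBPF}

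We can now state the main theorem, which is Theorem~6 of \citet{lsv}.

\begin{theorem}\label{thm:ccbpf}
Let Assumption~\ref{a:mixing} hold and let $\alpha,\beta\in(1,\infty)$.
Starting from any pair $(S_0,\tilde S_0)\in\X^T\times\X^T$, let
$(S_n,\tilde S_n)\gets\mathrm{CCBPF}(S_{n-1},\tilde S_{n-1},N)$ for
$n\ge1$, and put $\tau\defeq\inf\{n\ge1:S_n=\tilde S_n\}$. There is a
finite $N_0=N_0(\eps,\alpha,\beta)$ such that, whenever $N\ge N_0$:
\begin{enumerate}[(i)]
\item\label{item:unequal}
  $\P(\tau>n)\le\P(S_n\ne\tilde S_n)\le\frac12\alpha^T\beta^{-n}$ for
  all $n\ge1$ and $T\ge1$.
\item\label{item:tail}
  $\P(\tau\ge n)\le\alpha^T\beta^{-n}$ for all $n\ge2$ and $T\ge1$.
\item\label{item:linear}
  $\lim_{T\to\infty}\P(\tau\ge\lceil\rho T\rceil)=0$ for all
  $\rho>\log\alpha/\log\beta$.
\end{enumerate}
In particular, the limit in \eqref{item:linear} holds for any given
$\rho>0$ once $N\ge N_0(\eps,\rho)$.
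\end{theorem}

Section~\ref{sec:proof} contains the proof, and \eqref{eq:N0} gives a
value of $N_0$.

\begin{remark}
\citet{lsv} state \eqref{item:tail} without excluding $n=1$. Because
$\tau\ge1$ by definition, that case reads $\beta\le\alpha^T$, which is
true or false regardless of the algorithm. Nothing is lost by excluding
it.
\end{remark}

\section{Coupling time of the CCBPF}\label{sec:proof}

Assumption~\ref{a:mixing} is in force throughout this section. We use
it only through the following consequence. For each $t$, the entries of
$\omega_t$ and $\tilde\omega_t$ lie in a common interval of the form
$[\eps m,m]$ with $m>0$, and the same is true of $b_t$ and
$\tilde b_t$. The next lemma therefore applies to every call of $\CRes$
in Algorithm~\ref{alg:ccbpf}.

\begin{lemma}\label{lem:cres}
Let the entries of $\omega$ and $\tilde\omega$ lie in $[\eps m,m]$, let
$(I,\tilde I)\sim\CRes(\omega,\tilde\omega)$, and let
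$D\subset\{1{:}N\}$. Then $p\defeq1-\P(I=\tilde I\notin D)$ satisfies:
\begin{enumerate}[(i)]
\item\label{item:agree}
  $p\le|D|/(\eps N)$, if $\omega^{(i)}=\tilde\omega^{(i)}$ for all
  $i\notin D$.
\item\label{item:always}
  $p\le|D|/(\eps N)+1-\eps$, in all cases.
\end{enumerate}
\end{lemma}

\begin{proof}
The normalised weights lie in $[\eps/N,1/(\eps N)]$, and by
\eqref{eq:maximal},
\[
  1-p=\sum_{i\notin D}w^{(i)}\wedge\tilde w^{(i)}.
\]
This sum is at least $\eps(1-|D|/N)$, which gives \eqref{item:always}
because $\eps\le1/\eps$. For \eqref{item:agree}, assume by symmetry
that $\sum_i\omega^{(i)}\ge\sum_i\tilde\omega^{(i)}$. Then
$w^{(i)}\le\tilde w^{(i)}$ for $i\notin D$, and so
$p=\sum_{i\in D}w^{(i)}\le|D|/(\eps N)$.
\end{proof}

Consider now one run of Algorithm~\ref{alg:ccbpf}, with fixed input
$(s,\tilde s)$ and output $(Y,\tilde Y)$. Let
\[
  D_t\defeq\big\{i\in\{1{:}N\}:(X_t^{(i)},\omega_t^{(i)})\ne
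  (\tilde X_t^{(i)},\tilde\omega_t^{(i)})\big\}
\]
be the set of particles that differ in position or in weight at time
$t$. We measure the disagreement in the input, in the particles and in
the output by
\[
  e_t\defeq\charfun{s_t\ne\tilde s_t},\qquad
  d_t\defeq\frac{\E|D_t|}{N},\qquad
  q_t\defeq\P(Y_t\ne\tilde Y_t),
\]
and we set $e_0=d_0=q_{T+1}=0$.

\begin{lemma}\label{lem:recursions}
For $t=1{:}T$,
\begin{align}
  d_t&\le\eps^{-1}d_{t-1}+N^{-1}(e_{t-1}+e_t),\label{eq:forward}\\
  q_t&\le(1-\eps)q_{t+1}+\eps^{-1}d_t.\label{eq:backward}
\end{align}
\end{lemma}

\begin{proof}
Let $t\ge2$ and $i\ge2$. If $I_t^{(i)}=\tilde I_t^{(i)}\notin D_{t-1}$,
the two copies of particle $i$ have equal parents. They then have equal
positions by line~\ref{line:same} and equal weights by
\eqref{eq:forward-weights}, so $i\notin D_t$. Apply
Lemma~\ref{lem:cres}~\eqref{item:agree} with $D=D_{t-1}$, conditionally
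on the forward pass up to time $t-1$, and take expectations. This gives
\[
  \P(i\in D_t)\le\eps^{-1}d_{t-1}.
\]
The same bound holds for $t=1$ by line~\ref{line:initial}. The position
and weight of particle $1$ at time $t$ depend only on the reference at
times $t-1$ and $t$, so $\P(1\in D_t)\le e_{t-1}+e_t$. Averaging over
$i\in\{1{:}N\}$ proves \eqref{eq:forward}.

Next, let $\mathcal F_t$ be generated by the whole forward pass and the
pairs $(J_u,\tilde J_u)$ with $u>t$. If $J_t=\tilde J_t\notin D_t$,
then $Y_t=\tilde Y_t$. If $t=T$ or $Y_{t+1}=\tilde Y_{t+1}$, then $b_t$
and $\tilde b_t$ agree outside $D_t$ by \eqref{eq:backward-weights},
and Lemma~\ref{lem:cres}~\eqref{item:agree} applies with $D=D_t$.
Otherwise we use Lemma~\ref{lem:cres}~\eqref{item:always}. Thus
\[
  \P(Y_t\ne\tilde Y_t\mid\mathcal F_t)\le\frac{|D_t|}{\eps N}
  +(1-\eps)\charfun{t<T,\ Y_{t+1}\ne\tilde Y_{t+1}},
\]
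and taking expectations proves \eqref{eq:backward}.
\end{proof}

We want to sum both recursions against the weights $a^{T-t}$. As they
stand, \eqref{eq:backward} would need $a(1-\eps)<1$ and
\eqref{eq:forward} would need $a\eps>1$, and these conditions may be
incompatible. The remedy is that $d_t\le1$, so we may replace $d_t$ by
a small power of it, which grows as slowly as we wish.

\begin{lemma}\label{lem:contraction}
Let $a>1$ and $\theta\in(0,1]$ satisfy $a(1-\eps)<1<a\eps^\theta$, and
define
\[
  V(s,\tilde s)\defeq\sum_{t=1}^Ta^{T-t}\charfun{s_t\ne\tilde s_t},
  \qquad
  c\defeq\frac{2}{\eps\,\big(1-a(1-\eps)\big)\,
  \big(1-a^{-1}\eps^{-\theta}\big)}.
\]
Then, for all $N\ge2$, $T\ge1$ and $s,\tilde s\in\X^T$,
\[
  \E[V(Y,\tilde Y)]\le cN^{-\theta}\,V(s,\tilde s).
\]
\end{lemma}

\begin{proof}
Put $r_t\defeq d_t^\theta$, so that $d_t\le r_t$. The map
$x\mapsto x^\theta$ is increasing and subadditive on $[0,\infty)$, and
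$e_t\in\{0,1\}$. Lemma~\ref{lem:recursions} therefore gives
\[
  r_t\le\eps^{-\theta}r_{t-1}+N^{-\theta}(e_{t-1}+e_t),
  \qquad
  q_t\le(1-\eps)q_{t+1}+\eps^{-1}r_t.
\]
Multiply by $a^{T-t}$ and sum over $t=1{:}T$. Writing
$\|u\|\defeq\sum_{t=1}^Ta^{T-t}u_t$, and using $r_0=e_0=q_{T+1}=0$, we
obtain
\[
  \|r\|\le a^{-1}\eps^{-\theta}\|r\|+2N^{-\theta}\|e\|,
  \qquad
  \|q\|\le a(1-\eps)\|q\|+\eps^{-1}\|r\|.
\]
Both $a^{-1}\eps^{-\theta}$ and $a(1-\eps)$ are less than one, so
rearranging gives $\|q\|\le cN^{-\theta}\|e\|$. This is the claim,
since $\|q\|=\E[V(Y,\tilde Y)]$ and $\|e\|=V(s,\tilde s)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ccbpf}]
Take $a\defeq\alpha\wedge(1+\eps)$ and
$\theta\defeq\log a/\log(a/\eps)\in(0,1]$. Then
$a(1-\eps)\le1-\eps^2<1$ and $a\eps^\theta=a^\theta>1$, so
Lemma~\ref{lem:contraction} applies. We have $V\le a^T/(a-1)$
everywhere, and $V\ge1$ when the two trajectories differ. Applying the
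lemma at each of $n\ge1$ iterations gives
\begin{equation}\label{eq:explicit}
  \P(\tau>n)\le\P(S_n\ne\tilde S_n)\le\E[V(S_n,\tilde S_n)]
  \le\frac{a^T}{a-1}\,(cN^{-\theta})^n.
\end{equation}
Let
\begin{equation}\label{eq:N0}
  N_0\defeq\bigg\lceil\Big(\frac{2c\beta^2}{a-1}\Big)^{1/\theta}
  \bigg\rceil,
\end{equation}
which depends only on $\eps$, $\alpha$ and $\beta$. For $N\ge N_0$, we
have $cN^{-\theta}\le(a-1)/(2\beta^2)$. Since $a\le\alpha$ and
$a-1\le1$, the right-hand side of \eqref{eq:explicit} is then at most
$\frac12\alpha^T\beta^{-2n}$. This proves \eqref{item:unequal}. It also
proves \eqref{item:tail}, because for $n\ge2$,
\[
  \P(\tau\ge n)=\P(\tau>n-1)\le\alpha^T\beta^{-2(n-1)}
  \le\alpha^T\beta^{-n}.
\]
For large $T$, \eqref{item:tail} bounds the probability in
\eqref{item:linear} by $(\alpha\beta^{-\rho})^T$, which tends to zero.
The last claim follows with $\alpha=2^{\rho/2}$ and $\beta=2$.
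\end{proof}

\begin{remark}
The bound \eqref{eq:explicit} holds for every $N\ge2$, and so it also
quantifies the gain from more particles. Take $a=1+\eps$, suppose that
$cN^{-\theta}\le1/2$, and let
\[
  n_0\defeq\bigg\lceil\frac{T\log(1+\eps)+\log(1/\eps)}
  {\theta\log N-\log c}\bigg\rceil.
\]
Then $\P(\tau>n_0+j)\le2^{-j}$ for $j\ge0$. Hence
$\E[\tau]\le n_0+2=O(1+T/\log N)$, with a constant that depends only on
$\eps$. This agrees with the discussion in \citet[Remark~16]{lsv},
which suggests that the agreeing segment can be expected to grow by at
least order $\log N$ time steps per iteration.
\end{remark}

\begin{thebibliography}{10}

\bibitem[Andrieu et~al.(2010)]{adh}
C.~Andrieu, A.~Doucet, and R.~Holenstein.
Particle Markov chain Monte Carlo methods.
\emph{J. R. Stat. Soc. Ser. B}, 72(3):269--342, 2010.

\bibitem[Andrieu et~al.(2018)]{alv}
C.~Andrieu, A.~Lee, and M.~Vihola.
Uniform ergodicity of the iterated conditional SMC and geometric
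ergodicity of particle Gibbs samplers.
\emph{Bernoulli}, 24(2):842--872, 2018.

\bibitem[Chopin and Singh(2015)]{chopin-singh}
N.~Chopin and S.~S. Singh.
On particle Gibbs sampling.
\emph{Bernoulli}, 21(3):1855--1883, 2015.

\bibitem[Jacob et~al.(2020)]{jls}
P.~E. Jacob, F.~Lindsten, and T.~B. Sch\"on.
Smoothing with couplings of conditional particle filters.
\emph{J. Amer. Statist. Assoc.}, 115(530):721--729, 2020.

\bibitem[Karjalainen et~al.(2023)]{klsv}
J.~Karjalainen, A.~Lee, S.~S. Singh, and M.~Vihola.
Mixing time of the conditional backward sampling particle filter.
arXiv:2312.17572, 2023. Statement numbers refer to the revised version.

\bibitem[Lee et~al.(2020)]{lsv}
A.~Lee, S.~S. Singh, and M.~Vihola.
Coupled conditional backward sampling particle filter.
\emph{Ann. Statist.}, 48(5):3066--3089, 2020.
Statement numbers refer to the revised version of arXiv:1806.05852.

\bibitem[Lindsten and Sch\"on(2013)]{lindsten-schon}
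F.~Lindsten and T.~B. Sch\"on.
Backward simulation methods for Monte Carlo statistical inference.
\emph{Found. Trends Mach. Learn.}, 6(1):1--143, 2013.

\bibitem[Lindsten et~al.(2015)]{ldm}
F.~Lindsten, R.~Douc, and E.~Moulines.
Uniform ergodicity of the particle Gibbs sampler.
\emph{Scand. J. Stat.}, 42(3):775--797, 2015.

\bibitem[Singh et~al.(2017)]{slm}
S.~S. Singh, F.~Lindsten, and E.~Moulines.
Blocking strategies and stability of particle Gibbs samplers.
\emph{Biometrika}, 104(4):953--969, 2017.

\bibitem[Whiteley(2010)]{whiteley}
N.~Whiteley.
Discussion on ``Particle Markov chain Monte Carlo methods''.
\emph{J. R. Stat. Soc. Ser. B}, 72(3):306--307, 2010.

\end{thebibliography}

\end{document}
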